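# A polynomial ergodic theorem for commuting nonexpansive mappings in Hilbert spaces and in $L^p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T_1,\dots,T_r$ be commuting nonexpansive self-mappings of a closed convex set, with a common fixed point. Let $P_1,\dots,P_r$ be polynomials taking nonnegative integer values at the positive integers. We prove that the means of $T_1^{P_1(n)}\cdots T_r^{P_r(n)}x$ converge weakly. The space may be a Hilbert space, an $L^p$ space with $1<p<\infty$, or any uniformly convex and uniformly smooth space satisfying a linear multiplier condition. The proof rests on a norm estimate that is uniform in the mappings. This estimate also produces sparse means with the asymptotic invariance property required by Peng's extragradient methods. An example shows that uniform convexity cannot be omitted.

**Keywords:** Nonlinear ergodic theorem, Nonexpansive mapping, Polynomial iterates, Duality mapping, Transference, Weak convergence

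## 1. Introduction

Let $X$ be a real Banach space and $C\subseteq X$ a nonempty closed convex set. A mapping $T:C\to C$ is nonexpansive when $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is written $\operatorname{Fix}(T)$.

Peng [1] constructed extragradient methods that treat an infinite family $S_1,S_2,\dots$ of nonexpansive mappings by using one member at each step. They require that
$$\lim_{n\to\infty}\sup_{x\in K}\|S_nx-S_i(S_nx)\|=0\quad\text{for every } i \text{ and every bounded }K\subseteq C. \tag{$*$}$$
His example is the family of Cesàro means $S_n=\frac1n\sum_{k<n}T^k$, for which $(*)$ comes from nonlinear ergodic theory.

That theory began with Baillon [2], who proved that these means converge weakly in a Hilbert space when $\operatorname{Fix}(T)\neq\emptyset$. Brézis and Browder [3] allowed more general weights. Bruck [4,5] and Reich [6] reached uniformly convex spaces with a Fréchet differentiable norm. Hirano, Kido and Takahashi [7] treated commutative semigroups in such spaces. Freund and Kohlenbach [8] made Bruck's estimates explicit. Bauschke and Tung [9] recently showed that norm convergence can fail even for firmly nonexpansive mappings.

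The weak convergence theorems just cited use weights that hardly change when the exponents are shifted. Other weights can be handled for odd mappings in a Hilbert space, whose orbits are asymptotically unitary; see [10].

The linear theory has no such limitation. By the spectral theorem and Weyl's theorem, the means
$$\frac1N\sum_{n=1}^N T_1^{P_1(n)}\cdots T_r^{P_r(n)}x \tag{1.1}$$
converge for commuting unitary operators and integer polynomials. This argument underlies Furstenberg's polynomial recurrence theorem [11]. Ter Elst and Müller [12] obtained convergence for one power bounded operator on a Hilbert space.

Do the means (1.1) converge for nonlinear nonexpansive mappings? There is no spectral theorem, and Bruck's method does not apply. That method uses a telescoping sum to show that the mapping nearly preserves most distances between the averaged points. For the exponents $(n,n^2)$, each nonzero difference occurs only once, so there is nothing to telescope.

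We prove weak convergence of (1.1) for commuting nonexpansive mappings with a common fixed point (Theorem 3.2). The space must satisfy conditions (A1)–(A3) below, which hold in Hilbert spaces and in $L^p$, $1<p<\infty$. No oddness or compactness is assumed. We know of no earlier proof for several mappings in a Hilbert space, or for one mapping in $L^p$ with $p\ne2$. We also obtain means satisfying $(*)$ whose exponents are separated by arbitrarily large gaps (Theorem 4.3).

The proof has two main ingredients. First, we replace distances by the pairings $\langle u,Jw\rangle$, where $J$ is the duality mapping. These almost increase along an orbit while its norm stays almost constant. When they are also almost constant, the mapping obeys the inequality of a linear contraction (Lemmas 2.5 and 2.6). Second, we estimate their total increase by exchanging the position of an arc of the polynomial curve with the time at which it is observed. The resulting expression has small Fourier transform (Lemma 2.7), so Calderón's transference argument [13] applies.

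## 2. Preliminaries

Write $\mathbb N=\{0,1,2,\dots\}$ and $e(t)=e^{2\pi it}$. Weak convergence is denoted by $\rightharpoonup$. Vectors in $\mathbb Z^d$ are ordered coordinatewise. For commuting mappings $T_1,\dots,T_d$ and $k\in\mathbb N^d$, put
$$T^k=T_1^{k_1}\cdots T_d^{k_d},\qquad \gamma(n)=(n,n^2,\dots,n^d).$$
For finitely supported $c:\mathbb Z^d\to\mathbb R$, put $\hat c(\theta)=\sum_kc(k)e(\theta\cdot k)$.

In a smooth space, $Ju$ is the unique functional with $\|Ju\|=\|u\|$ and $\langle u,Ju\rangle=\|u\|^2$. It satisfies
$$\|u-w\|^2\ge\|u\|^2-2\langle w,Ju\rangle,\qquad \|u-tw\|^2=\|u\|^2-2t\langle w,Ju\rangle+o(t). \tag{2.1}$$

We use the following conditions on $X$.

**(A1)** $X$ is uniformly convex.

**(A2)** $X$ is uniformly smooth.

**(A3)** For every $d$ and $\eta>0$ there is $\alpha\in(0,1)$ with the following property. If $c:\mathbb Z^d\to\mathbb R$ is finitely supported, $\|c\|_1\le2$ and $\|\hat c\|_\infty\le\alpha$, then $f\mapsto\sum_kc(k)f(\cdot+k)$ has norm at most $\eta$ on $\ell^2(\mathbb Z^d;X)$.

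Condition (A3) is the translation invariant case of Pisier's uniform curvedness [14]. It passes to subspaces and to equivalent norms. In a Hilbert space it follows from Plancherel's theorem. In $L^p$, $1<p<\infty$, interpolation with $L^2$ bounds the operator norm by $\|\hat c\|_\infty^{\vartheta}\|c\|_1^{1-\vartheta}$ for some $\vartheta=\vartheta(p)>0$. Hence these spaces satisfy (A1)–(A3).

The first four lemmas are known. A sequence of finitely supported probability measures $\rho_N$ on $\mathbb N^d$ is called *almost invariant* if $\|\rho_N-\rho_N(\cdot-k)\|_1\to0$ for every $k\in\mathbb N^d$.

**Lemma 2.1.** [7] Assume (A1) and (A2). Let $T_1,\dots,T_d:C\to C$ be commuting nonexpansive mappings with a common fixed point. For each $x\in C$ there is a common fixed point $Ex$ such that $\sum_k\rho_N(k)T^kx\rightharpoonup Ex$ for every almost invariant sequence $(\rho_N)$.

**Lemma 2.2.** [5] Assume (A1). Let $K\subseteq X$ be bounded, closed and convex, and let $T:K\to K$ be nonexpansive. Put $F_\varepsilon=\{y\in K:\|Ty-y\|\le\varepsilon\}$. For every $\varepsilon>0$:

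(a) there is $\delta>0$ with $\operatorname{conv}F_\delta\subseteq F_\varepsilon$;

(b) for all large $n$, we have $\frac1n\sum_{k<n}T^kx\in F_\varepsilon$ for every $x\in K$.

Consequently, if $(\rho_N)$ is almost invariant on $\mathbb N$, then $\sum_k\rho_N(k)T^kx\in F_\varepsilon$ for all large $N$ and all $x\in K$. Indeed, for fixed $n$, convolution with the uniform measure on $\{0,\dots,n-1\}$ changes $\rho_N$ by $o(1)$ in $\ell^1$. It turns the mean into a convex combination of Cesàro means of length $n$.

**Lemma 2.3.** (See [8, Section 3].) Assume (A1). For every $\varepsilon>0$ there is $m$ such that
$$\mathbb E\Big\|\frac1m\sum_{i=1}^m\xi_i-\mathbb E\xi_1\Big\|\le\varepsilon$$
for all independent, identically distributed, finitely valued random vectors $\xi_i$ in the unit ball of $X$.

**Lemma 2.4.** (Weyl; see [15, Proposition 4.3].) For every $d$ and $\alpha>0$ there is $B$ with the following property. If $\big|\sum_{n=1}^Ne(\theta\cdot\gamma(n))\big|\ge\alpha N$, then some integer $1\le q'\le B$ satisfies $\operatorname{dist}(q'\theta_l,\mathbb Z)\le BN^{-l}$ for $l=1,\dots,d$.

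We now prove three further lemmas. For a mapping $U$ in a smooth space, put
$$h(u,w)=\langle Uu,JUw\rangle-\langle u,Jw\rangle .$$
The use of norming functionals along directions where a mapping is isometric goes back to Figiel [16].

**Lemma 2.5.** Let $Y$ be uniformly convex and smooth, let $K\subseteq Y$ be convex with $0\in K$, and let $U:K\to Y$ be nonexpansive with $U0=0$. Suppose that $u_1,\dots,u_m\in K$ satisfy $\|Uu_i\|=\|u_i\|$. Then:

(a) $h(u_i,u_j)\ge0$ for all $i,j$;

(b) if $h(u_i,u_j)=0$ for all $i,j$, then $\|\sum_ic_iUu_i\|\le\|\sum_ic_iu_i\|$ for all real $c_i$.

**Proof.** Write $u_i'=Uu_i$. Let $w$ be a nonnegative combination of the $u_i$, so that $tw\in K$ for small $t>0$. From (2.1) and $\|u_j'-U(tw)\|\le\|u_j-tw\|$ we get
$$\langle U(tw),Ju_j'\rangle\ge t\langle w,Ju_j\rangle-o(t). \tag{2.2}$$
For $0\le t\le1$ we have $\|U(tu_i)\|\le t\|u_i'\|$ and $\|u_i'-U(tu_i)\|\le(1-t)\|u_i'\|$. Strict convexity gives $U(tu_i)=tu_i'$. Taking $w=u_i$ in (2.2) proves (a).

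For (b), fix $a_1,\dots,a_m\ge0$ and put $w_k=\sum_{i\le k}a_iu_i$ and $w_k'=\sum_{i\le k}a_iu_i'$. We show by induction on $k$ that
$$U(tw_k)=tw_k'+o(t)\qquad(t\downarrow0). \tag{2.3}$$
This is trivial for $k=0$. Assume it for $k-1$ and put $y_t=(U(tw_k)-U(tw_{k-1}))/t$. Then $\|y_t\|\le a_k\|u_k'\|$. By (2.2) and the vanishing of $h$,
$$\langle y_t,Ju_k'\rangle\ge\langle w_k,Ju_k\rangle-\langle w_{k-1}',Ju_k'\rangle-o(1)=a_k\|u_k'\|^2-o(1).$$
Hence $\|y_t+a_ku_k'\|\to2a_k\|u_k'\|$. Uniform convexity gives $y_t\to a_ku_k'$, which proves (2.3).

Apply (2.3) to the positive parts and to the negative parts of the $c_i$. Then divide
$$\Big\|U\Big(t\sum_ic_i^+u_i\Big)-U\Big(t\sum_ic_i^-u_i\Big)\Big\|\le t\Big\|\sum_ic_iu_i\Big\|$$
by $t$ and let $t\downarrow0$. ∎

Call $(K,U)$ *admissible* if $K$ is a convex subset of the closed unit ball of $X$, $0\in K$, and $U:K\to X$ is nonexpansive with $U0=0$. Put $K_\delta=\{u\in K:\|u\|-\|Uu\|\le\delta\}$.

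**Lemma 2.6.** Assume (A1) and (A2). For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon)\in(0,1]$ such that every admissible pair has the following properties.

(a) $h(u,w)\ge-\varepsilon$ for $u,w\in K_\delta$.

(b) If $\mu,\nu$ are finitely supported probability measures on $K_\delta$ and $\lambda=(\mu+\nu)/2$, then
$$\Big\|\int Uu\,d(\mu-\nu)\Big\|\le\Big\|\int u\,d(\mu-\nu)\Big\|+\varepsilon+\frac2\delta\Big(\iint h\,d\lambda\,d\lambda\Big)^+ .$$

**Proof.** Both statements persist when $\delta$ decreases. An ultrapower $Y$ of $X$ is uniformly convex and uniformly smooth. Its duality mapping acts coordinatewise, by uniqueness of norming functionals. A sequence of admissible pairs in $X$ defines an admissible pair in $Y$. So counterexamples to (a) with $\delta\to0$ would contradict Lemma 2.5(a).

Note that $h(u,u)=\|Uu\|^2-\|u\|^2$. The same argument, with Lemma 2.5(b), therefore gives for each $m$ a number $\delta_1>0$ with the following property. If $u_1,\dots,u_{2m}\in K$ and $|h(u_i,u_j)|\le\delta_1$ for all $i,j$, then
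$$\Big\|\frac1m\sum_{i=1}^m(Uu_i-Uu_{m+i})\Big\|\le\Big\|\frac1m\sum_{i=1}^m(u_i-u_{m+i})\Big\|+\frac\varepsilon2 . \tag{2.4}$$

We deduce (b) by sampling, as Bruck does in [5]. Take $m$ from Lemma 2.3 for $\varepsilon/40$, and then $\delta_1$ as above. The left side of (b) is at most $2$, so we may assume $\iint h\,d\lambda\,d\lambda\le\delta$. By (a), for all small enough $\delta$ this implies
$$\iint|h|\,d\lambda\,d\lambda\le\frac{\delta_1}{32m^2}.$$
We also require $2\delta\le\delta_1$.

Choose independent points $u_1,\dots,u_m$ with law $\mu$ and $u_{m+1},\dots,u_{2m}$ with law $\nu$. For $i\neq j$ the law of $(u_i,u_j)$ is at most $4\lambda\otimes\lambda$. Also $|h(u_i,u_i)|\le2\delta$. By Markov's inequality, the hypothesis of (2.4) holds with probability at least $1/2$.

The four sample means in (2.4) differ from their expectations by at most $\varepsilon/2$ in total, with probability at least $4/5$. A sample in both events proves (b). ∎

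For a positive integer $H$ and $j\in\mathbb N$, put
$$m_j(\theta)=\frac1H\sum_{jH<n\le(j+1)H}e(\theta\cdot\gamma(n)).$$

**Lemma 2.7.** Let $d\ge1$ and $0<\alpha<1$. For every integer $M\ge M_0(d,\alpha)$ and every integer $L\ge1$, there are positive integers $q,H_0$ and $\tau_0\in(0,1]$ such that the following hold for all $H\ge H_0$ and $\theta\in\mathbb R^d$.

(a) If $0\le j<2L$, $v\in q\mathbb N^d$ and $v_l\le\tau_0H^l$ for all $l$, then $|m_j(\theta)(1-e(\theta\cdot v))|\le\alpha$.

(b) If $t$ is an integer with $M^M\le t<2L-M^M$, then
$$\Big|\frac1M\sum_{s=1}^M\big(|m_{t-M^s}(\theta)|^2-|m_{t+M^s}(\theta)|^2\big)\Big|\le\alpha .$$

**Proof.** Both claims are clear if $|m_j(\theta)|\le\alpha/2$ for all $j<2L$. Otherwise some initial sum $\sum_{n\le N'}e(\theta\cdot\gamma(n))$, with $H\le N'\le2LH$, has modulus at least $\alpha H/4$. Let $B$ be the constant of Lemma 2.4 for $\alpha/(8L)$, and put $q=\lceil B\rceil!$. Then
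$$\theta=a/q+\beta,\qquad a\in\mathbb Z^d,\quad|\beta_l|\le BH^{-l}.$$
In (a) we now have $|1-e(\theta\cdot v)|\le2\pi dB\tau_0$, which is at most $\alpha$ for small $\tau_0$.

For (b), put
$$\varphi(y)=\sum_l\beta_lH^ly^l,\qquad I(y)=\int_0^1e(\varphi(y+u))\,du.$$
The sequence $e(a\cdot\gamma(n)/q)$ has period $q$. Let $g$ be its mean, so $|g|\le1$. On $[0,2L]$, the derivative $\varphi'$ is bounded in terms of $d,B,L$. Summing over residue classes modulo $q$ gives
$$m_j(\theta)=gI(j)+O_{d,B,L}(1/H)\qquad(0\le j<2L). \tag{2.5}$$

We claim that, for all but at most $d$ values of $s$,
$$|I(t-M^s)|=|I(t+M^s)|+O_d(M^{-1/4}). \tag{2.6}$$
This is clear if $\varphi'$ is constant. Otherwise factor $\varphi'(t+y)=c\prod_\zeta(y-\zeta)$ over $\mathbb C$. Discard each $s$ for which some root satisfies $M^{s-1/2}\le|\zeta|<M^{s+1/2}$. At most $d$ values are discarded.

Fix one of the remaining $s$ and let $0\le u\le1$. For a root below this range, the factor $\pm M^s+u-\zeta$ equals $\pm M^s(1+O(M^{-1/2}))$. For a root above it, the factor equals $-\zeta(1+O(M^{-1/2}))$. If $k$ roots are of the first kind, then
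$$\varphi'(t\pm M^s+u)=(\pm1)^k\,\omega\,\big(1+O_d(M^{-1/2})\big).$$
Here $\omega$ does not depend on the sign or on $u$. It is real because conjugate roots are of the same kind.

If $|\omega|\le M^{1/4}$, both moduli in (2.6) equal $|\int_0^1e(\omega u)\,du|+O_d(M^{-1/4})$. If $|\omega|>M^{1/4}$ and $M$ is large, then $|\varphi'|\ge M^{1/4}/2$ on both intervals of integration. Each splits into at most $d$ pieces on which $\varphi'$ is monotone, so integration by parts bounds both integrals by $O_d(M^{-1/4})$. This proves (2.6).

By (2.5) and (2.6), the left side of (b) is at most
$$d/M+O_d(M^{-1/4})+O_{d,B,L}(1/H).$$
Choose $M_0$ first and $H_0$ last. ∎

## 3. The main results

We begin with a norm estimate. It says that a polynomial mean hardly changes when the starting point is moved along its orbit by a sufficiently divisible exponent.

**Theorem 3.1.** Let $X$ satisfy (A1)–(A3), and let $d\ge1$ and $\varepsilon>0$. There are a positive integer $q$ and a number $\tau>0$, depending only on $X,d,\varepsilon$, with the following property. Let $T_1,\dots,T_d$ be commuting nonexpansive self-mappings of a closed convex set $C\subseteq X$, with a common fixed point $z$. Put
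$$S_Nx=\frac1N\sum_{n=1}^NT_1^{n}T_2^{n^2}\cdots T_d^{n^d}x,\qquad V_N=\{v\in q\mathbb N^d:\ v_l\le\tau N^l\text{ for all }l\}. \tag{3.1}$$
Then
$$\|S_Nx-S_N(T^vx)\|\le\varepsilon\|x-z\|\qquad\text{for all }x\in C,\ N\ge1,\ v\in V_N .$$

**Proof.** We may assume $\varepsilon<1$, and it suffices to obtain the estimate up to a factor depending on $d$. After translation and scaling, $z=0$ and $\|x\|=1$. Let $K$ be the intersection of $C$ with the closed unit ball. Each pair $(K,T^k)$ is admissible. Put $x_k=T^kx$ for $k\in\mathbb N^d$, and $x_k=0$ for all other $k\in\mathbb Z^d$. The norms $\|x_k\|$ are nonincreasing on $\mathbb N^d$.

*Step 1. Constants and blocks.* Put $D=d2^d$. Using Lemma 2.6, put
$$\delta=\delta(\varepsilon),\qquad\eta=\varepsilon\delta,\qquad\delta'=\min\{\delta,\delta(\eta)\}.$$
Let $\alpha$ correspond to $\eta$ in (A3). Choose integers
$$M\ge\max\{M_0(d,\alpha),\,4dD/\eta\},\qquad R=M^M,\qquad L\ge\frac{36R}{\varepsilon\delta\delta'} .$$
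Take $q,H_0,\tau_0$ from Lemma 2.7. Until Step 5, fix $H\ge H_0$ and $v\in q\mathbb N^d$ with $v_l\le\tau_0H^l$ for all $l$.

Put $a_j=\gamma(jH)$ and $b=(L^{l-1}H^l)_{l=1}^d$. Then
$$a_{j+1}-a_j\ge b\qquad(j\ge L). \tag{3.2}$$
For $L\le j<2L$, let $\mu_j$ be the uniform probability measure on
$$\{\gamma(n)-a_j:\ jH<n\le(j+1)H\},$$
and put $\lambda_j=\frac12(\mu_j+\mu_j(\cdot-v))$. For these $j$ we have $a_{j+1}-a_j\le d2^{d-1}b$. Since $v\le b$, the measure $\lambda_j$ is supported in the box $[0,Db]$.

For $k\in\mathbb N^d$ define
$$\Delta_j(k)=\Big\|\sum_u\mu_j(u)(x_{k+u}-x_{k+u+v})\Big\|,\qquad G_j(k)=\sum_{u,w}\lambda_j(u)\lambda_j(w)\langle x_{k+u},Jx_{k+w}\rangle .$$
Then $\Delta_j\le2$ and $|G_j|\le1$. We shall bound the mean of $\Delta_j(a_j)$ over $j$.

Let $Q=\{k\in\mathbb N^d:k_l<Mb_l\text{ for all }l\}$, and let $\mathbb E_k$ denote the mean over $k\in Q$. Put
$$\Gamma_j(t)=\mathbb E_k\,G_j(a_t+k).$$
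Thus $j$ selects an arc of the curve, and $t$ selects the place in the orbit where it is observed.

*Step 2. Two linear estimates.* Suppose that $c$ is supported in $[-Db,Db]$, with $\|c\|_1\le2$ and $\|\hat c\|_\infty\le\alpha$. Apply (A3) to the restriction of $k\mapsto x_{a+k}$ to $Q+[-Db,Db]$. This set has at most $3^d|Q|$ lattice points. The Cauchy–Schwarz inequality gives
$$\mathbb E_k\Big\|\sum_uc(u)x_{a+k+u}\Big\|\le3^d\eta\qquad(a\in\mathbb N^d). \tag{3.3}$$
By Lemma 2.7(a), this applies to $c=\mu_j-\mu_j(\cdot-v)$. Hence
$$\mathbb E_k\,\Delta_j(a+k)\le3^d\eta\qquad(a\in\mathbb N^d). \tag{3.4}$$

Let $\kappa_j$ be the law of $u-w$, where $u,w$ are independent with law $\lambda_j$. It is supported in $[-Db,Db]$, and
$$\hat\kappa_j(\theta)=|m_j(\theta)|^2\cos^2(\pi\theta\cdot v).$$
For $w\in[0,Db]$, the symmetric difference of $Q$ and $Q+w$ has at most $2dD|Q|/M\le\eta|Q|/2$ points. Substituting $k-w$ for $k$ therefore gives
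$$\Big|\Gamma_j(t)-\mathbb E_k\Big\langle\sum_u\kappa_j(u)x_{a_t+k+u},\,Jx_{a_t+k}\Big\rangle\Big|\le\frac\eta2 .$$

Let $\mathcal I$ be the set of integers in $[L+R,2L-R)$. For $t\in\mathcal I$, Lemma 2.7(b) allows us to apply (3.3) to $c=\frac1M\sum_{s=1}^M(\kappa_{t-M^s}-\kappa_{t+M^s})$. We obtain
$$\frac1M\sum_{s=1}^M\big(\Gamma_{t-M^s}(t)-\Gamma_{t+M^s}(t)\big)\le(3^d+1)\eta\qquad(t\in\mathcal I). \tag{3.5}$$

*Step 3. The estimate for one block.* Call $j\in\mathcal I$ *good* if $\|x_{a_{j-R}}\|-\|x_{a_{j+3R}}\|\le\delta'$. These differences are nonnegative and their sum is at most $4R$. So at most $4R/\delta'$ elements of $\mathcal I$ are not good.

Let $j$ be good, let $M\le i\le R$, and let $k\in Q$. Put $k^-=a_{j-i}+k$ and $k^+=a_{j+i}+k$. By (3.2) and $M+D\le2R$,
$$a_{j-R}\le k^-\le a_j\le k^+\le k^++Db\le a_{j+3R}.$$
Hence, for $u\in\operatorname{supp}\lambda_j$, the norms of $x_{k^-+u}$, $x_{a_j+u}$ and $x_{k^++u}$ differ by at most $\delta'$. Lemma 2.6(a), applied to $T^{a_j-k^-}$ and to $T^{k^+-a_j}$, yields
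$$G_j(a_j)-G_j(k^-)\ge-\eta,\qquad G_j(k^+)-G_j(a_j)\ge-\eta .$$
It follows that
$$\big(G_j(a_j)-G_j(k^-)\big)^+\le G_j(k^+)-G_j(k^-)+2\eta .$$

Now apply Lemma 2.6(b) to $U=T^{a_j-k^-}$ and to the images of $\mu_j$ under $u\mapsto x_{k^-+u}$ and $u\mapsto x_{k^-+u+v}$. The double integral of $h$ is exactly $G_j(a_j)-G_j(k^-)$. Therefore
$$\Delta_j(a_j)\le\Delta_j(k^-)+\varepsilon+\frac2\delta\big(G_j(k^+)-G_j(k^-)+2\eta\big).$$
Average over $k\in Q$, and use (3.4) and $\eta=\varepsilon\delta\le\varepsilon$. This gives
$$\Delta_j(a_j)\le(3^d+5)\varepsilon+\frac2\delta\big(\Gamma_j(j+i)-\Gamma_j(j-i)\big). \tag{3.6}$$
If $j\in\mathcal I$ is not good, (3.6) holds trivially once $6/\delta$ is added to its right side.

*Step 4. Summation over the blocks.* Reindexing two sums, each with at most $2i$ boundary terms, gives
$$\sum_{j\in\mathcal I}\big(\Gamma_j(j+i)-\Gamma_j(j-i)\big)\le\sum_{t\in\mathcal I}\big(\Gamma_{t-i}(t)-\Gamma_{t+i}(t)\big)+4R .$$
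Sum (3.6) over $j\in\mathcal I$, average over $i=M,M^2,\dots,M^M$, and use (3.5). Including the indices that are not good and the $2R$ indices outside $\mathcal I$, we find
$$\sum_{j=L}^{2L-1}\Delta_j(a_j)\le(3^{d+1}+7)\varepsilon L+\frac{8R}\delta+\frac{24R}{\delta\delta'}+4R\le(3^{d+1}+8)\varepsilon L .$$
Consequently,
$$\Big\|\sum_{LH<n\le2LH}(x_{\gamma(n)}-x_{\gamma(n)+v})\Big\|\le(3^{d+1}+8)\varepsilon LH . \tag{3.7}$$

*Step 5. Initial intervals.* Choose $m$ with $2^{-m}\le\varepsilon$, and let $\tau\le\tau_0(2^{m+1}L)^{-d}$. Given $N$, define
$$N_0=N,\qquad H_i=\lfloor N_{i-1}/(2L)\rfloor,\qquad N_i=LH_i\qquad(1\le i\le m).$$
Then $N_m\le\varepsilon N$. Each interval $(N_i,N_{i-1}]$ consists of $(LH_i,2LH_i]$ and fewer than $2L$ other integers.

There is $N_*$, depending only on the constants already chosen, such that $N\ge N_*$ implies $H_i\ge N/(2^{m+1}L)\ge H_0$ for $1\le i\le m$, and $4Lm\le\varepsilon N$. For such $N$, (3.7) applies to every $H_i$ and every $v\in V_N$. Thus
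$$N\|S_Nx-S_N(T^vx)\|\le(3^{d+1}+8)\varepsilon N+4Lm+2\varepsilon N\le(3^{d+1}+11)\varepsilon N .$$
Finally, decrease $\tau$ so that $\tau N_*^d<1$. Then $V_N=\{0\}$ for $N<N_*$, and the estimate is trivial for those $N$. ∎

We can now prove the ergodic theorem. Let $E_q$ be the mapping given by Lemma 2.1 for $T_1^q,\dots,T_d^q$.

**Theorem 3.2.** Let $X$ satisfy (A1)–(A3). Let $T_1,\dots,T_r$ be commuting nonexpansive self-mappings of a closed convex set $C\subseteq X$, with a common fixed point. Let $P_1,\dots,P_r$ be polynomials with $P_i(n)\in\mathbb N$ for all integers $n\ge1$. Then, for every $x\in C$, the means
$$\frac1N\sum_{n=1}^NT_1^{P_1(n)}\cdots T_r^{P_r(n)}x$$
converge weakly to a point of $C$.

If $r=d$ and $P_l(n)=n^l$, the weak limit is the norm limit of $y_{m!}$ as $m\to\infty$, where
$$y_q=\frac1q\sum_{a=1}^qE_q(T^{\gamma(a)}x).$$

**Proof.** First let $P_l(n)=n^l$, and let $z$ be a common fixed point. Fix $\varepsilon>0$ and take $q_0,\tau$ from Theorem 3.1. That theorem remains valid for every multiple $q$ of $q_0$. For such $q$, put
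$$\widetilde S_Nx=\frac1{|V_N|}\sum_{v\in V_N}S_N(T^vx),\qquad\text{so that}\qquad\|S_Nx-\widetilde S_Nx\|\le\varepsilon\|x-z\|. \tag{3.8}$$

If $1\le a\le q$, $n\ge1$ and $n\equiv a\pmod q$, then $\gamma(n)-\gamma(a)\in q\mathbb N^d$. After normalization, the terms of $\widetilde S_Nx$ with $n\equiv a$ therefore form a weighted mean of the orbit of $T^{\gamma(a)}x$ under $T_1^q,\dots,T_d^q$. The weights are mixtures of translates of the uniform measure on a box whose sides tend to infinity. Hence they are almost invariant, and Lemma 2.1 gives $\widetilde S_Nx\rightharpoonup y_q$. By (3.8),
$$\limsup_{N\to\infty}|\langle S_Nx-y_q,f\rangle|\le\varepsilon\|x-z\|\qquad(f\in X^*,\ \|f\|\le1). \tag{3.9}$$
In particular, $\|y_q-y_{q'}\|\le2\varepsilon\|x-z\|$ whenever $q_0$ divides both $q$ and $q'$. Since $\varepsilon$ is arbitrary, $(y_{m!})$ converges in norm to some $y\in C$. Then (3.9) gives $S_Nx\rightharpoonup y$.

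In the general case, let $d\ge1$ bound the degrees. Each $d!\,P_i$ has integer coefficients. Choose an integer $a_0\ge1$ such that all the $P_i$ and all their derivatives are nonnegative on $[a_0,\infty)$. For each integer $a$ with $a_0\le a<a_0+d!$, Taylor's formula gives
$$P_i(d!\,n+a)=\sum_{l=0}^dc_{il}n^l,\qquad c_{il}\in\mathbb N.$$
The mappings $U_l=\prod_iT_i^{c_{il}}$ commute, are nonexpansive, and have a common fixed point. The term of (1.1) with index $d!\,n+a$ is
$$U_1^nU_2^{n^2}\cdots U_d^{n^d}(U_0x).$$
By the first part, the means along each of these $d!$ progressions converge weakly. The progressions partition all but finitely many positive integers, and the orbit is bounded. So (1.1) converges weakly to the average of the $d!$ limits. ∎

## 4. Applications

Commuting nonexpansive self-mappings of a nonempty bounded closed convex subset of a uniformly convex space have a common fixed point [17]. Theorem 3.2 therefore gives the following result.

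**Theorem 4.1.** Let $C$ be a nonempty bounded closed convex subset of a Hilbert space or of $L^p$, $1<p<\infty$. The means (1.1) converge weakly for all commuting nonexpansive $T_i:C\to C$, all polynomials as in Theorem 3.2, and all $x\in C$. In particular, $\frac1N\sum_{n\le N}T^{n^k}x$ converges weakly for every nonexpansive $T:C\to C$ and every integer $k\ge1$.

The limit need not be a fixed point. If $T$ is multiplication by $i$ on $\mathbb C$, the means along the squares tend to $(1+i)x/2$. The uniform invariance behind $(*)$ does survive for suitable powers of the mappings.

**Theorem 4.2.** Let $X$, $C$, $T_1,\dots,T_d$ and $S_N$ be as in Theorem 3.1. For every bounded $K\subseteq C$ and $\varepsilon>0$ there is a positive integer $q$ such that
$$\limsup_{N\to\infty}\sup_{x\in K}\|T_l^qS_Nx-S_Nx\|\le\varepsilon\qquad(l=1,\dots,d).$$

**Proof.** We may assume $K=\{x\in C:\|x-z\|\le\varrho\}$ with $\varrho>0$. This set is invariant. Apply Theorem 3.1 with $\varepsilon/(2\varrho)$. By (3.8),
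$$\|T_l^qS_Nx-S_Nx\|\le\varepsilon+\|T_l^q\widetilde S_Nx-\widetilde S_Nx\|\qquad(x\in K).$$
The point $\widetilde S_Nx$ is a convex combination of Cesàro means of $T_l^q$, starting in $K$, whose length tends to infinity. By Lemma 2.2, the last term tends to zero uniformly on $K$. ∎

The constants in Theorem 3.1 do not depend on the mappings, so the polynomial may vary with the length of the mean. This yields $(*)$ itself.

**Theorem 4.3.** Let $X$ satisfy (A1)–(A3), and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Put
$$A_mx=\frac1{(m!)^2}\sum_{n=1}^{(m!)^2}T^{\,n+m!\,n^2}x .$$
Then:

(a) $\sup_{x\in K}\|TA_mx-A_mx\|\to0$ for every bounded $K\subseteq C$;

(b) the nonexpansive mappings $A_1,A_2,\dots$ satisfy $(*)$, and $\bigcap_m\operatorname{Fix}(A_m)=\operatorname{Fix}(T)$.

**Proof.** Take $z\in\operatorname{Fix}(T)$, and take $K$ as in the preceding proof. Fix $\varepsilon>0$, and take $q,\tau$ from Theorem 3.1 with $d=2$. Write $W=m!$ and $N=W^2$, with $m\ge q$. Then $A_m$ is the mean $S_N$ for the pair $(T,T^W)$. By (3.8),
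$$\Big\|A_mx-\sum_k\rho_m(k)T^kx\Big\|\le\varepsilon\varrho\qquad(x\in K),$$
where $\rho_m$ is the law of $n+Wn^2+v_1+Wv_2$ for $(n,v)$ uniform in $\{1,\dots,N\}\times V_N$.

Write $2n+1=qs+u$ with $0\le u<q$. The injection
$$(n,v_1,v_2)\longmapsto(n+1,\ v_1-Wu,\ v_2-qs)$$
increases the exponent by exactly one. Since $q$ divides $W$, it leaves $\{1,\dots,N\}\times V_N$ only if $n=N$, $v_1<Wq$ or $v_2<2N+1$. The proportion of such points tends to zero as $m\to\infty$. Hence $(\rho_m)$ is almost invariant.

The consequence of Lemma 2.2 now gives $\limsup_m\sup_{x\in K}\|TA_mx-A_mx\|\le2\varepsilon\varrho$. This proves (a).

Since $\|T^ky-y\|\le k\|Ty-y\|$, each $i$ has a constant $c_i$ with $\|A_iy-y\|\le c_i\|Ty-y\|$. So (a) implies $(*)$. It also shows that a point fixed by every $A_m$ is fixed by $T$. The reverse inclusion is clear. ∎

**Remark 4.1.**

(i) In a Hilbert space, Theorem 4.3 shows that $(A_m)$ meets the condition $(*)$ imposed in Theorems 3.1 and 3.2 of [1]. The exponents in $A_m$ are more than $m!$ apart, so its weights are disjoint from their unit shift.

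(ii) Weak convergence in Theorem 3.2 cannot be improved to norm convergence, even for $r=1$ and $P_1(n)=n$; see [9].

(iii) We do not know whether (A2) or (A3) can be removed. The next example shows that (A1) cannot, even in a space isomorphic to $\ell^2$, where the linear theorem holds by [12].

**Example 4.1.** Let $\psi$ be the norm on $\mathbb R^2$ whose unit ball is the Minkowski sum of $[-\frac12,\frac12]^2$ and the disc of radius $\frac12$. It is smooth, and $\psi(a,b)\ge|a|$, with equality when $|b|\le|a|/2$. Give $X=\ell^2(\mathbb N)\oplus\mathbb R$ the norm $\psi(\|u\|_2,|s|)$.

The dual of $X$ is a sum of two Hilbert spaces with respect to a strictly convex absolute norm on $\mathbb R^2$, so it is uniformly convex. Thus $X$ satisfies (A2). It satisfies (A3) because it is isomorphic to $\ell^2$.

Let $S$ be the right shift and $(e_k)$ the standard basis of $\ell^2(\mathbb N)$. Choose a set $B$ of positive integers that has no natural density, and put $\Lambda=\{n^2:n\in B\}$. Define
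$$T(u,s)=\big(Su,\ \tfrac12\|\mathbf 1_\Lambda Su\|_2\big).$$
Then $T0=0$ and $\|T(u,s)-T(u',s')\|=\|u-u'\|_2$, so $T$ is nonexpansive. For $k\ge1$ we have $T^k(e_0,0)=(e_k,\frac12\mathbf 1_\Lambda(k))$.

The ordinary Cesàro means of this orbit converge to $0$ in norm. Its $N$th mean along the squares has last coordinate $|B\cap[1,N]|/(2N)$, so those means do not converge weakly.
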